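# Greedy Algorithms in the Uniform Norm and the Price of Universality for Anisotropic Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the greedy algorithm with regard to a single orthogonal basis has the error $m^{-g(R)}$ on the anisotropic Hölder–Nikol'skii classes $NH_q^R$ in $L_p$, for $1<q,p<\infty$ and $g(R)>(1/q-1/p)_+$. We show that no basis, and no redundant system with linear coefficients, extends this result to $p=\infty$. If terms are selected by their uniform norms, then every system loses a factor $\log m$ on each class for infinitely many $m$. For almost every $R$ it loses $(\log m)^d$ for infinitely many $m$. Both factors are attained by orthonormal bases when $g(R)>1/q$. More generally, for any set of smoothness vectors in a box $[A,B]$ with $g(A)>1/q$, we find the order of the smallest possible loss, in the sense of the upper limit. It is $\log m$ times the number of anisotropies distinguishable at resolution $1/\log m$.

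## 1. Introduction

This paper is about the limits of universal greedy approximation. Let $\mathbf T^d=[0,1)^d$ be the torus, and let $\|\cdot\|$ denote the uniform norm. For $R=(R_1,\dots,R_d)$ with positive entries and $1\le q\le\infty$, the class $NH_q^R$ consists of the functions with

$$\|f\|_q\le1,\qquad \|\Delta_t^{[R_j]+1,j}f\|_q\le|t|^{R_j},\quad j=1,\dots,d.$$

Here $\Delta_t^{l,j}$ is the difference of order $l$ and step $t$ in $x_j$. Put $g(R):=(\sum_j1/R_j)^{-1}$.

Temlyakov [10] proposed choosing a basis in three steps: find the best rate for each class, find one basis that gives this rate for all the classes, and realize the rate by an algorithm. For the orthogonal basis $U^d$ and the greedy algorithm he proved

$$\sup_{f\in NH_q^R}\|f-G_m^{L_p}(f,U^d)\|_p\asymp m^{-g(R)},\qquad 1<q,p<\infty,\quad g(R)>(1/q-1/p)_+ .\tag{1.1}$$

For $p\ge2$ no orthogonal basis gives a better order. Thus universality is free. In linear approximation it costs a factor $(\log m)^{d-1}$ in the dimension [10, (1.4)].

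The first two steps can still be made for $p=\infty$ (Proposition 2.1 below). We prove that the third cannot be made by the greedy algorithm, whatever system is used.

**Definition 1.1.** A *system* $\Psi$ is a sequence of pairs $(\psi_k,c_k)$, where $\psi_k\in L_\infty(\mathbf T^d)$, $\|\psi_k\|=1$, and $c_k$ is a linear functional on $C(\mathbf T^d)$. If $c_k(f)\to0$, let $|c_{k_1}(f)|\ge|c_{k_2}(f)|\ge\cdots$ be the decreasing rearrangement, with ties broken in any way, and put

$$G_m(f):=\sum_{i=1}^mc_{k_i}(f)\psi_{k_i},\qquad e_m(F,\Psi):=\sup_{f\in F}\|f-G_m(f)\|.$$

If $c_k(f)\not\to0$ for some $f\in F$, we put $e_m(F,\Psi):=\infty$.

Scalars may be complex, and biorthogonality is not assumed. After normalization, the definition covers Schauder bases of $C(\mathbf T^d)$, orthogonal bases of bounded functions, and frames of bounded functions with any dual frame. For a basis, $G_m$ is the algorithm of [10] in the uniform norm.

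Fix a box $[A,B]=\{R:A_j\le R_j\le B_j\}$ with $0<A_j\le B_j<\infty$. For a nonempty set $\mathcal R\subset[A,B]$ and $l\in\mathbf N$, define

$$s(R,l):=\big([g(R)l/R_j]\big)_{j=1}^d,\qquad S_l:=\{s(R,l):R\in\mathcal R\},\qquad K(l):=l\cdot\#S_l .$$

Up to constants, $\#S_l$ is the covering number at scale $1/l$ of the set of anisotropies $(g(R)/R_j)_j$, $R\in\mathcal R$.

**Theorem 1.1.** *Let $1\le q\le\infty$, $g(A)>1/q$, and $\emptyset\ne\mathcal R\subset[A,B]$.*

(i) *For every system $\Psi$,*

$$\limsup_{m\to\infty}\ \sup_{R\in\mathcal R}\ \frac{m^{g(R)}e_m(NH_q^R,\Psi)}{K([\log m])}\ge c(d,A,B)>0 .$$

(ii) *There is a system $\Psi$, possibly redundant, such that for all $R\in\mathcal R$ and $m\ge2$,*

$$e_m(NH_q^R,\Psi)\le C(d,A,B,q)\,m^{-g(R)}K([\log m]).$$

For the collections considered in [10], redundancy is not needed.

**Theorem 1.2.** *Let $\mathcal R=[A,B]$, $g(A)>1/q$, and $d_0:=\#\{j:A_j<B_j\}$. Then $K(l)\asymp l^{\min(d_0+1,d)}$, and the estimate in Theorem 1.1(ii) holds for an orthonormal basis of trigonometric polynomials.*

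So the optimal loss is $\log m$ for one class and $(\log m)^d$ for a nondegenerate box. The factor $(\log m)^{d-1}$ of the linear theory returns, now as a factor in the error. Moreover, the full loss occurs on almost every individual class: take $a=d$ in the next statement.

**Corollary 1.1.** *Let $\Psi$ be a system and $1\le a\le d$. The set of $R\in(0,\infty)^d$ for which*

$$e_m(NH_\infty^R,\Psi)=o\big(m^{-g(R)}(\log m)^a\big)$$

*has $a$-dimensional Hausdorff measure zero.*

Let us compare this with earlier work. Kashin's method [5] gives the lower bound $m^{-g(R)}$ for every orthogonal basis [10, Theorem 3.5]. It concerns best $m$-term approximation and so cannot detect our loss. Dilworth, Kalton and Kutzarova [3] showed that $C[0,1]$ has no quasi-greedy basis. That result concerns convergence for all continuous functions rather than rates on smoothness classes. For quantitative results on the greedy algorithm in terms of properties of the basis, see [8], [11]. For wavelet approximation in $C$ by a different selection of terms, see [2]. We know of no earlier lower bound that improves on $m^{-g(R)}$ for all bases, even when $d=1$.

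The upper estimates, in Section 2, use standard wavelet techniques. The main result is Theorem 1.1(i). For wavelets its cause is easy to see: many terms, each below the threshold, can add up at one point. In Section 3 we show that a general system can avoid this only if its coefficients on functions of a given scale decay faster than a high power of the logarithm of the scale. In Section 4 we exclude such decay.

Both sections use a smooth version of the soft thresholding of [10, Section 4]. The use of averaging and Markov's inequality in Section 4 follows the idea of Nisan and Szegedy's bound for the approximate degree of the OR function [7]. Functions in a prescribed subspace whose dyadic blocks add up in the uniform norm are also used in [13], for Gelfand widths.

Logarithms are to base 2, and $|s|$ is the $\ell_1$-norm of $s\in\mathbf R^d$. We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for a two-sided estimate. Positive constants $c,C$ depend only on $d,A,B$, and in Section 2 also on $q$.

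Each value of $s(R,l)$ is compatible with at most $(n/l+2)^d$ values of $s(R,n)$. Hence, for all $n,l\ge1$,

$$\#S_n\le(n/l+2)^d\,\#S_l,\qquad K(n)\ll\max(1,n/l)^{d+1}K(l),\qquad l\le K(l)\ll l^{d+1}.\tag{1.2}$$

Note also that $l-d<|s(R,l)|\le l$. We write $g$ for $g(R)$.

## 2. The Upper Estimates

Since $NH_\infty^R\subset NH_q^R$, we may assume $q<\infty$.

Let $M_0\subset M_1\subset\cdots$ be the periodic Meyer multiresolution [6], with $\dim M_j=2^j$. Let $P_j$ be the orthogonal projector onto $M_j$, and $P_{-1}:=0$. The space $M_j$ consists of trigonometric polynomials and contains all those of degree at most $2^j/3$. The orthonormal scaling basis of $M_j$ and the wavelet basis of $M_j\ominus M_{j-1}$ both satisfy

$$\|u\|\asymp2^{j/2},\qquad\|u\|_1\ll2^{-j/2},\qquad\sum_u|u(x)|\ll2^{j/2}.\tag{2.1}$$

In particular, the $P_j$ are uniformly bounded in every $L_q$.

For a box $J=[a,b]\subset\mathbf Z_+^d$, where $\mathbf Z_+=\{0,1,\dots\}$, put

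$$\Delta_J:=\bigotimes_{j=1}^d(P_{b_j}-P_{a_j-1}),\qquad\ell(J):=\max_j a_jR_j/g .$$

Jackson's inequality, in a variable where the maximum is attained, gives $\|\Delta_Jf\|_q\ll2^{-g\ell(J)}$ for $f\in NH_q^R$.

In the variable $x_j$ take the wavelet basis of $M_{b_j}\ominus M_{b_j-1}$ if $a_j=b_j\ge1$, and the scaling basis of $M_{b_j}$ otherwise. With each tensor product $u$ of these functions associate the pair

$$\psi:=u/\|u\|,\qquad c(f):=\|u\|\langle\Delta_Jf,u\rangle .$$

This gives a block of at most $2^{|b|}$ pairs, with $\sum c_k(f)\psi_k=\Delta_Jf$. By (2.1), sums over the block satisfy

$$\Big\|\sum\lambda_k\psi_k\Big\|\ll\max|\lambda_k|,\qquad\sum|c_k(f)|^q\ll2^{|b|-gq\ell(J)}\quad(f\in NH_q^R).\tag{2.2}$$

Every partition of $\mathbf Z_+^d$ into boxes thus defines a system. If every side of every box is a single point or starts at $0$, the functions $u$ form an orthonormal basis of $L_2$.

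**Lemma 2.1.** *Suppose that a partition satisfies, for all $R\in\mathcal R$ and $l\ge1$,*

$$\sum_{J=[a,b]:\ \ell(J)\le l}2^{|b|}\ll2^l,\qquad\#\{J:\ell(J)\le l\}\ll K(l).\tag{2.3}$$

*Then its system satisfies the estimate in Theorem 1.1(ii).*

**Proof.** Let $f\in NH_q^R$. By (2.2) and (2.3), the coefficients in the block $J$ are $O(2^{-(g-1/q)\ell(J)})$. Hence $\sum_J\Delta_Jf$ converges absolutely in the uniform norm, and its sum is $f$. The number of coefficients of modulus at least $2^{-gn}$ is

$$\ll2^n+\sum_{l>n}2^{l-gq(l-n)}\ll2^n .$$

So for $m\ge C2^n$ all omitted coefficients are below $2^{-gn}$. For a sufficiently large integer constant $C'$ we get

$$\|f-G_m(f)\|\ll2^{-gn}K(C'n)+\sum_{l>C'n}K(l)2^{-(g-1/q)l}\ll2^{-gn}K(n).$$

Take the largest admissible $n$ and use (1.2). For bounded $m$, the same series gives the bound $O(1)$. ∎

**Proof of Theorem 1.1(ii).** We use a Whitney decomposition relative to the cone

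$$\mathcal K:=\{(t/R_j)_j:t\ge0,\ R\in\mathcal R\}.$$

Call a cube $a+\{0,\dots,2^i-1\}^d$, $a\in2^i\mathbf Z_+^d$, *admissible* if $i=0$ or $2d\,2^i\le\operatorname{dist}(a,\mathcal K)$, with distance taken in $\ell_1$. Since $0\in\mathcal K$, each point lies in finitely many admissible cubes. The maximal ones partition $\mathbf Z_+^d$.

Let $w:=(gl/R_j)_j\in\mathcal K$, so that $|w|=l$. The condition $\ell(J)\le l$ means $a\le w$. It implies

$$|b|\le|a|+\tfrac12|w-a|=l-\tfrac12|w-a|.$$

Summing over $a$ gives the first part of (2.3).

Suppose such a cube has side $2^i$. Then $2^i\le l$. Its parent is not admissible, so $\operatorname{dist}(a,\mathcal K)\ll2^i$. It therefore lies within distance $C2^i$ of one of the segments $\{ts:0\le t\le C\}$, $s\in S_l$. There are $O(l2^{-i}\#S_l)$ such cubes. Summing over $i$ gives the second part of (2.3). ∎

**Proof of Theorem 1.2.** The map $R\mapsto(g(R)/R_j)_j$ is Lipschitz on $[A,B]$ and takes values in a simplex of dimension $d-1$. It is bi-Lipschitz when one coordinate of $R$ is fixed. Hence $\#S_l\asymp l^{\min(d_0,d-1)}$.

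If $d_0=d$, partition $\mathbf Z_+^d$ into points. Then (2.3) is clear. The resulting basis is the tensor-product Meyer basis, which we denote by $W^d$.

Otherwise, assume that $A_j=B_j$ exactly for $j>d_0$. In these variables we use an anisotropic multiresolution (compare [4]). Take a chain $0=\mu^0,\mu^1,\dots$ in $\mathbf Z_+^{d-d_0}$ that raises one coordinate by one at each step and passes through all the points $([t/A_j])_{j>d_0}$, $t\ge0$.

The sets $\{0\}$ and $[0,\mu^i]\setminus[0,\mu^{i-1}]$ are boxes in which one side is a point and the others start at $0$. Their products with points of $\mathbf Z_+^{d_0}$ partition $\mathbf Z_+^d$ and give an orthonormal basis.

For each $i$, the numbers $A_j\mu_j^i$, $j>d_0$, differ by $O(1)$. So $\ell(J)\le l$ implies $b_j\le gl/R_j+C$ for all $j$. There are $O(l^{d_0+1})$ such boxes, and their upper corners are distinct. This proves (2.3). ∎

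**Proposition 2.1.** *If $g(A)>1/q$ and $R\in[A,B]$, then the error of best $m$-term approximation of $NH_q^R$ with regard to $W^d$ in the uniform norm is $O(m^{-g(R)})$.*

**Proof.** Let $w:=(gn/R_j)_j$, and let $\eta>0$ be small. In the block $\{s\}$ keep the coefficients of modulus at least $2^{-gn-\eta|s-w|}$. By (2.2) the error is $O(2^{-gn})$.

The blocks with $s\le w$ contain $O(2^n)$ terms in total. If $\ell:=\ell(\{s\})>n$, then $|s-w|\le(\ell-|s|)+(\ell-n)$. So the number of terms kept in this block is

$$\ll2^{\,n-(\ell-|s|)-(gq-1)(\ell-n)+\eta q|s-w|}\le2^{\,n-c|s-w|}.$$

The total is $O(2^n)$. ∎

By [10, Theorem 3.5], no orthogonal basis gives a better order.

## 3. The Lower Estimates: Comparison of Two Scales

It suffices to prove Theorem 1.1(i) for $q=\infty$. Let $\|\cdot\|_R$ be the norm with unit ball $NH_\infty^R$. Until the end of that proof we assume that, for some $0<\kappa\le1$ and $m_0\ge2$,

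$$e_m(NH_\infty^R,\Psi)\le\varepsilon(m):=\kappa K([\log m])m^{-g(R)},\qquad m\ge m_0,\quad R\in\mathcal R.\tag{3.1}$$

We shall reach a contradiction if $\kappa$ is small. Constants never depend on $\Psi,\mathcal R,\kappa,m_0$, although the meaning of "large $n$" may. All test functions are real and smooth. Set

$$\alpha:=\tfrac12\min(1,g(A)),\qquad p:=30(g(B)+3)/\alpha .$$

By (1.2), $\varepsilon(m)\ll m^{-3\alpha/2}$, and $\varepsilon(m')(m')^\alpha\ll\varepsilon(m)m^\alpha$ whenever $m'\gg m$.

Write $c(f):=(c_k(f))_k$, and let $c_m^*(f)$ be the $m$th largest modulus in this sequence. Subtracting two consecutive greedy approximants of $f/\|f\|_R$ gives

$$c_m^*(f)\ll\varepsilon(m)\|f\|_R\quad(m>m_0),\qquad\#\{k:|c_k(f)|\ge h\}\le m_0+C(\|f\|_R/h)^{1/\alpha}.\tag{3.2}$$

Fix a nondecreasing function $v$ with $v=0$ on $[0,1/2]$, $v=1$ on $[1,\infty)$, and $|v^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. Put

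$$\tau(\zeta):=v(|\zeta|)\zeta,\qquad T(f):=\sum_k\tau(c_k(f))\psi_k,\qquad Q(f):=f-T(f).$$

Then $T(f)$ is an average, over $h\in[1/2,1]$, of the greedy sums $\sum_{|c_k(f)|\ge h}c_k(f)\psi_k$. Hence, for $m\ge m_0$,

$$\|Q(f)\|\ll\varepsilon(m)\|f\|_R\qquad\text{if }c_m^*(f)\ge1,\tag{3.3}$$

$$\|Q(f)\|\ll\varepsilon(m)\|f\|_R+m\qquad\text{for every }f.\tag{3.4}$$

For (3.4), complete any sum with fewer than $m$ terms to a greedy sum of length $m$. Each added term has norm less than one.

We use Markov's inequality for polynomials $F$ of degree at most $D$ with coefficients in $L_\infty$:

$$\max_{[0,1]}\|F'\|\le2D^2\max_{[0,1]}\|F\|.\tag{3.5}$$

It follows from the scalar case by applying linear functionals.

Next we define the test spaces. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$, $\max\varphi=1$ and $\int\varphi\ge1/2$. Let $D_s$ be the set of dyadic boxes with sides $2^{-s_j}$, and let $\varphi_I$ be $\varphi$ rescaled to $I$, with height one. Let $V_s$ be the real span of the $\varphi_I$, $I\in D_s$. We give $V_s$ the Euclidean norm $|\cdot|_2$ in which these functions are orthonormal. Thus $\|f\|\le|f|_2$.

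Put $S:=\bigcup_lS_l$. When one index $s=s(R,l)\in S$ is under discussion, we write $n:=|s|$ and $N:=2^n=\dim V_s$. For $f\in V_s$ and large $n$,

$$\|f\|_R\ll N^g\|f\|,\qquad c_1^*(f)\ge\|f\|/(2N^2).\tag{3.6}$$

The first estimate follows from $\|\Delta_t^{i,j}f\|\ll\min(1,2^{s_j}|t|)^i\|f\|$ with $i=[R_j]+1$. Together with (3.1), it shows that a greedy sum of length $N^2$ has norm at least $\|f\|/2$. This gives the second estimate.

With an absolute constant $\theta>0$ specified in the next proof, define

$$\gamma_s:=\inf_{\substack{E\subset V_s\\ \dim E=N/2}}\ \sup_{f\in E,\ \|f\|\le1}\ \sup_{m\ge\theta N}\ (m/N)^\alpha c_m^*(f).$$

By (3.2) and (3.6), for large $n$,

$$\gamma_s\ll\kappa K(n).\tag{3.7}$$

**Lemma 3.1.** *For $s\in S$ with $n$ large, we have $\gamma_s\gg N^{-2}$. Moreover, there is an orthogonal projector $\Pi_s$ in $V_s$, of rank at least $N/8$, such that*

$$y_I:=\Pi_s\varphi_I\quad(I\in D_s),\qquad\nu_{k,s}:=\Big(\sum_{I\in D_s}|c_k(y_I)|^2\Big)^{1/2}$$

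*satisfy*

$$\sup_k\nu_{k,s}\ll\gamma_s,\qquad\sum_k\nu_{k,s}^p\ll N\gamma_s^p.\tag{3.8}$$

**Proof.** Take $\gamma>\gamma_s$ and a subspace $E$ of dimension $r=N/2$ on which the double supremum is at most $\gamma$. Let $X$ be uniformly distributed on $\{f\in E:\|f\|\le1\}$, and let $\Sigma$ be its covariance operator on $E$.

Vaaler's theorem [12] says that an $r$-dimensional central section of $[-1,1]^N$ has volume at least $2^r$. The Gaussian law maximizes entropy for a given covariance, so this volume is at most $(2\pi e)^{r/2}(\det\Sigma)^{1/2}$. Thus $\det\Sigma\ge5^{-r}$.

Since $\operatorname{tr}\Sigma\le2r$, the product of the $r/2$ largest eigenvalues is at most $4^{r/2}$. It follows that each of them is at least $1/100$. Let $E'$ be the span of the corresponding $N/4$ eigenvectors. The Hilbert–Schmidt norm of $c_k$ on $E'$ is at most $10\sigma_k$, where $\sigma_k^2:=\mathbf E|c_k(X)|^2$.

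By Borell's lemma [1], the fourth and second moments of a seminorm on a convex body are comparable: $\mathbf E|c_k(X)|^4\le C\sigma_k^4$ with an absolute constant. The Paley–Zygmund inequality then gives

$$\mathbf P\{|c_k(X)|\ge\sigma_k/2\}\ge16\theta$$

for an absolute $\theta>0$. If $j$ of the numbers $\sigma_k$ are at least $\sigma$, some realization of $X$ has at least $16\theta j$ coefficients of modulus at least $\sigma/2$. By the choice of $E$, the decreasing rearrangement therefore satisfies

$$\sigma_j^*\ll\gamma(N/j)^\alpha,\qquad j\ge N/16 .$$

Intersect $E'$ with the kernels of the $N/16$ functionals having the largest $\sigma_k$. This imposes at most $N/8$ real conditions. Let $\Pi_s$ project onto the intersection. Since $p\alpha>1$, (3.8) holds with $\gamma$ in place of $\gamma_s$.

Some diagonal entry of $\Pi_s$ is at least $1/8$, so $\|y_I\|\ge1/8$ for some $I$. Now (3.6) gives $\gamma\gg N^{-2}$. This holds for every $\gamma>\gamma_s$. Hence $\gamma_s\gg N^{-2}$, and we may take $\gamma=2\gamma_s$. ∎

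We now add functions $y_I$ of different shapes so that their values accumulate while their coefficients do not.

**Lemma 3.2.** *Let $S'\subset S$ be a finite nonempty set of indices to which Lemma 3.1 applies, and let $\gamma:=\max_{t\in S'}\gamma_t$. There is a sum $y$ of functions $y_I$, with at most one $I$ from each $D_t$, $t\in S'$, such that*

$$\|y\|\ge\#S'/32,\qquad c_1^*(y)\ll\gamma .$$

**Proof.** Choose $\gamma'=C\gamma$ so that $\nu_{k,t}\le\gamma'$ and $\sum_k(\nu_{k,t}/\gamma')^p\le2^{|t|}$ for $t\in S'$. Let $I_t(x)\in D_t$ be the box containing $x$, and put

$$a_{k,t}(x):=|c_k(y_{I_t(x)})|/\gamma'.$$

Since $p\ge2$, the set $\{a_{k,t}>\eta\}$ is a union of at most $\eta^{-p}(\nu_{k,t}/\gamma')^p$ boxes of $D_t$. A box of $D_s$ and a box of $D_t$ meet in measure at most $2^{-(|s|+|t|+|s-t|)/2}$. Also,

$$\sum_k(\nu_{k,s}/\gamma')^p(\nu_{k,t}/\gamma')^p\le2^{\min(|s|,|t|)}.$$

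Therefore

$$\operatorname{mes}\{x:\min(a_{k,s}(x),a_{k,t}(x))>\eta\text{ for some }k\}\le\eta^{-2p}2^{-|s-t|/2}.\tag{3.9}$$

Call $s\in S'$ *good at $x$* if

$$\min(a_{k,s}(x),a_{k,t}(x))\le H2^{-|s-t|/(8p)}\qquad\text{for all }k\text{ and all }t\in S'.$$

By (3.9), the set where $s$ is not good has measure at most $H^{-2p}\sum_{t\in\mathbf Z^d}2^{-|s-t|/4}$. Fix the constant $H$ so that this is at most $1/32$.

Let $y^x$ be the sum of $y_{I_s(x)}$ over the indices $s$ that are good at $x$. If this sum is not empty, fix $k$ and choose a good $s$ with $a_{k,s}(x)$ largest. Then $a_{k,t}(x)\le H2^{-|s-t|/(8p)}$ for every good $t$, including $t=s$. Summing over $t$ gives $|c_k(y^x)|\ll\gamma$.

For $x\in I\in D_s$ we have $y_I(x)=(\Pi_s)_{II}\varphi_I(x)\in[0,1]$. Hence $\int y_{I_s(x)}(x)\,dx\ge1/16$. Removing the set where $s$ is not good costs at most $1/32$. Thus $\int y^x(x)\,dx\ge\#S'/32$, and some $y^x$ has the required properties. ∎

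A function with small coefficients may still be approximated well, because the algorithm chooses its own threshold. In the next lemma we add a second function that holds the threshold up.

**Lemma 3.3.** *Let $s=s(R,l)\in S$ with $n$ large. If $c_1^*(y)\le1/2$ and $\|y\|_R\le N^{\alpha^2}$, then*

$$\|y\|\ll L:=\kappa K(n)/\gamma_s .$$

**Proof.** By (3.7), $L\gg1$. Put $P:=N^\alpha$ and $y_1:=Py$. Let $\Gamma$ index the $N/8$ largest coefficients of $y_1$. By (3.2), for $k\notin\Gamma$ and large $n$,

$$|c_k(y_1)|\le CK(n)N^{-\alpha+\alpha^2}\le N^{-\alpha/3}\le1/4.\tag{3.10}$$

The functionals $c_k$, $k\in\Gamma$, vanish on a subspace of $V_s$ of dimension $N/2$. By the definition of $\gamma_s$, there are $z$ in this subspace and $m\ge\theta N$ with

$$c_m^*(z)\ge2,\qquad\|z\|\le4(m/N)^\alpha/\gamma_s .$$

We have $\varepsilon(m)\|z\|_R\ll L$ and $\varepsilon(m)\|y_1\|_R\ll1$. By (3.10), $c_m^*(z+uy_1)\ge1$ for $0\le u\le1$. So (3.3) gives

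$$\|Q(z+uy_1)\|\ll L,\qquad0\le u\le1.\tag{3.11}$$

Let $\Lambda:=\{k:|c_k(z)|\ge1/4\}$ and $j:=\#\Lambda\ge m$. By (3.2) and $\gamma_s\gg N^{-2}$,

$$1\ll\varepsilon(j)j^\alpha N^{g+2}\ll j^{-\alpha/2}N^{g+2}.$$

Thus $\#\Lambda\le N^C$. Since $c_k(z)=0$ on $\Gamma$, (3.10) gives the identity

$$Q(uy_1)=Q(z+uy_1)-z+\sum_{k\in\Lambda}\tau\big(c_k(z)+uc_k(y_1)\big)\psi_k .$$

Replace each term of the sum by its Taylor polynomial in $u$ of degree $D$. Every derivative of $\tau$ of positive order is bounded, so the total error is at most $C(D)N^{C-\alpha D/3}$. Fix $D=D(d,A,B)$ so that this tends to zero. By (3.11), there is a polynomial $F$ of degree at most $D$ with

$$\|Q(uy_1)-F(u)\|\ll L,\qquad0\le u\le1 .$$

By (3.4) with $\lceil P\rceil$ terms, $\|Q(uy_1)\|\ll P^{-\alpha}PN^{\alpha^2}+P\ll P$. Thus $\max\|F\|\ll L+P$. Finally, $Q(0)=0$ and $Q(y_1/P)=y$. By (3.5),

$$\|y\|\ll L+\|F(1/P)-F(0)\|\ll L+(L+P)/P\ll L.\qquad∎$$

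**Proposition 3.1.** *There is $\delta=\delta(d,A,B)\in(0,1/2)$ such that, for $s\in S$ with $n=|s|$ large,*

$$\gamma_s\ll\kappa\max\{\gamma_t:t\in S,\ \delta n/3\le|t|\le\delta n\}.$$

**Proof.** Let $S'$ be the set of indices on the right, and let $\gamma$ be the maximum. The set $S'$ contains $S_l$ for $\delta n/2\le l\le\delta n$. Each index belongs to at most $d$ of the sets $S_l$. So (1.2) gives $\#S'\gg K(n)$ once $\delta$ is fixed.

Take $y$ from Lemma 3.2. For all $R\in[A,B]$ we have $\|y\|_R\ll n^d2^{\delta n\max_jB_j}$. Also $\gamma\gg4^{-\delta n}$. If $\delta$ is small enough, Lemma 3.3 applies to $y/(C\gamma)$. It gives $K(n)/\gamma\ll\kappa K(n)/\gamma_s$. ∎

## 4. The Coefficients Cannot Decay Too Fast

We continue to assume (3.1). Put

$$\beta_s:=\min\{\|c(f)\|_{\ell_p}:f\in V_s,\ \|f\|=1\}.$$

For large $n$,

$$1/(2N^2)\le\beta_s\ll\gamma_s\ll K(n).\tag{4.1}$$

The first inequality follows from (3.6) and the last from (3.7). For the middle one, note that $\sum_I\|y_I\|^p\ge\sum_I(\Pi_s)_{II}^p\ge8^{-p}N$, whereas $\sum_I\|c(y_I)\|_{\ell_p}^p\ll N\gamma_s^p$ by (3.8).

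We need the following case of the Hanson–Wright inequality [9]. Let $\Phi$ be a nonnegative quadratic form with $\Phi(w)\le\lambda|w|_2^2$, and let $\omega$ be a vector of independent random signs. Then

$$\mathbf P\{\Phi(\omega)<\tfrac12\mathbf E\Phi(\omega)\}\le2\exp(-c\,\mathbf E\Phi(\omega)/\lambda).\tag{4.2}$$

**Lemma 4.1.** *There is $C_1=C_1(d,A,B)$ with the following property. Let $s=s(R,l)\in S$ with $n$ large. Suppose that $\|y\|_R\le N^{g+3}$ and that $y$ has at most $N^{1/2}$ coefficients of modulus at least $1/4$. Then*

$$\|Q(y)\|\le n^{C_1}\big(N^{-g}\|y\|_R+1/\beta_s\big).$$

**Proof.** We add to $y$ a random function with density parameter $u$, and then extrapolate to $u=0$.

*Step 1. Choice of directions.* Choose an orthonormal basis $f_1,f_2,\dots$ of the range of $\Pi_s$ successively. Let $f_j$ maximize $\|c(f)\|_{\ell_p}$ over the unit vectors orthogonal to its predecessors, and call the maximum $a_j$. The sequence $a_j$ is nonincreasing, and $a_1\le N$ by (3.7) and (3.8).

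For $j\le N/16$, the subspace over which we maximize has dimension at least $N/16$. Its projector has a diagonal entry at least $1/16$, so it contains a unit vector with uniform norm at least $1/4$. Hence $a_j\ge\beta_s/4\ge N^{-2}/8$.

It follows that there are $a\ge\beta_s/4$ and a run of $\gg N/n$ consecutive indices with $a\le a_j\le2a$. For $f$ in the span of this run, and with $j$ ranging over the run,

$$\|c(f)\|_{\ell_p}\le2a|f|_2,\qquad\sum_j|c_k(f_j)|^2\le8a^2\quad\text{for every }k.\tag{4.3}$$

The second estimate follows from the first by treating the real and imaginary parts of $c_k$ separately.

For each $j$ in the run there is $\rho\in\{1,2,4,\dots\}$ such that

$$\#\{k:|c_k(f_j)|\ge a/\rho\}\ge2^{-p-2}\rho^{p-1}.\tag{4.4}$$

Otherwise we would have $a_j^p\le\sum_\rho(2a/\rho)^p2^{-p-2}\rho^{p-1}<a^p$. By (3.2), the left side of (4.4) is $O((\rho N^{g+2})^{1/\alpha})$. Our choice of $p$ then gives

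$$\rho\ll N^{1/30}.\tag{4.5}$$

So one value of $\rho$ serves for $r\gg N/n^2$ of the vectors. Rename these vectors $f_1,\dots,f_r$.

Put $\sigma:=8\rho/a\ll N^3$. For $u\in[0,1]$, let $\omega_1,\dots,\omega_r$ be independent, equal to $0$ with probability $1-u$ and to each of $\pm1$ with probability $u/2$. Define

$$z:=\sigma\sum_{j=1}^r\omega_jf_j,\qquad F(u):=\mathbf E\,Q(y+z).$$

Thus $F(0)=Q(y)$.

*Step 2. Polynomial approximation of $F$.* Write $\zeta_{kj}:=\sigma c_k(f_j)$, so that $\sum_j|\zeta_{kj}|^2\le512\rho^2$. An index $k$ can contribute to $T(y+z)$ only if $|c_k(y)|\ge1/4$ or $\max_j|\zeta_{kj}|\ge1/(4N)$. By (3.2) there are at most $N^C$ such indices.

Identify $\mathbf C$ with $\mathbf R^2$. The function $\tau(\zeta)-\zeta$ is compactly supported and belongs to the Gevrey class of order two. Hence

$$\tau(\zeta)-\zeta=\int_{\mathbf R^2}H(\xi)e^{i\xi\cdot\zeta}\,d\xi,\qquad|H(\xi)|\ll\exp(-c|\xi|_2^{1/2}).$$

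By independence,

$$\mathbf E\,\tau(c_k(y+z))=c_k(y)+\int H(\xi)e^{i\xi\cdot c_k(y)}\prod_{j=1}^r\big(1-u(1-\cos(\xi\cdot\zeta_{kj}))\big)\,d\xi .$$

The product has modulus at most one. So the region $|\xi|_2>n^4$ contributes $O(e^{-cn^2})$.

For $|\xi|_2\le n^4$ we have $\sum_j(1-\cos(\xi\cdot\zeta_{kj}))\le256\rho^2n^8$. The coefficient of $u^h$ in the product therefore has modulus at most $(256\rho^2n^8)^h/h!$. For large $n$, discarding the powers above

$$D:=\rho^2n^9$$

changes the product by at most $2^{-D}$.

Summing over the contributing indices, we find that $F$ is within distance one, uniformly on $[0,1]$, of a polynomial of degree at most $D$. Put $u_0:=1/(4D^2)$. By (3.5), the maximum norm of this polynomial on $[0,1]$ is at most twice its maximum norm on $[u_0,1]$. Consequently,

$$\|Q(y)\|\le3+2\max_{u_0\le u\le1}\|F(u)\|.\tag{4.6}$$

*Step 3. The estimate for $u\ge u_0$.* Put $M:=N\rho^{-4}n^{-20}$. Then $ru\gg M$, and $M\ge N^{4/5}$ by (4.5). By Chernoff's inequality, the set $\Omega:=\{j:\omega_j\ne0\}$ has $\gg M$ elements, except with probability $e^{-cM}$. Condition on such an $\Omega$. The $\omega_j$, $j\in\Omega$, are then independent signs. Put

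$$\sigma_k^2:=\sum_{j\in\Omega}|\zeta_{kj}|^2,\qquad\Lambda:=\{k:\sigma_k\ge8\}.$$

By (4.4), each $j\in\Omega$ supplies $\gg\rho^{p-1}$ indices $k$ with $|\zeta_{kj}|\ge8$. Each $k$ is supplied at most $8\rho^2$ times. Also, every index of $\Lambda$ was counted in Step 2. Thus

$$M\rho^{p-3}\ll\#\Lambda\le N^C.$$

Consider the quadratic form

$$\Phi(w):=\sum_{k\in\Lambda}\sigma_k^{-2}\Big|\sum_{j\in\Omega}w_j\zeta_{kj}\Big|^2 .$$

We have $\mathbf E\Phi(\omega)=\#\Lambda$. Hölder's inequality and (4.3) give $\Phi(w)\le4\rho^2(\#\Lambda)^{1-2/p}|w|_2^2$. Moreover,

$$\rho^{-2}(\#\Lambda)^{2/p}\gg(M\rho^{-3})^{2/p}\gg N^{1/p}.$$

By (4.2), $\Phi(\omega)\ge\#\Lambda/2$, except with probability $2\exp(-cN^{1/p})$.

Hoeffding's inequality shows that, except with probability $N^Ce^{-cn^2}$,

$$|c_k(z)|\le n\sigma_k\quad(k\in\Lambda),\qquad\|z\|\le n\sigma .$$

For the last estimate we use that, at each $I\in D_s$, the squares of the coordinates of the orthonormal vectors $f_j$ sum to at most one.

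Suppose that all these estimates hold. Terms with $|c_k(z)|<\sigma_k/4$ contribute at most $\#\Lambda/16$ to $\Phi(\omega)$, and every term is at most $n^2$. So at least $\#\Lambda/(4n^2)$ coefficients of $z$ have modulus at least $2$. Remove the at most $N^{1/2}$ indices with $|c_k(y)|\ge1/4$. We obtain $c_m^*(y+z)\ge1$ for some

$$m\asymp N\rho^{p-7}n^{-22}.$$

Since $g(p-7)\ge1$, we have $\varepsilon(m)\ll n^CN^{-g}/\rho$. Also $\|z\|_R\ll nN^g\rho/\beta_s$. By (3.3),

$$\|Q(y+z)\|\ll n^C\big(N^{-g}\|y\|_R+1/\beta_s\big).$$

The exceptional events have total probability at most $e^{-cn^2}$ for large $n$. On them $\|Q(y+z)\|\le N^C$ by (3.4), so they contribute at most one to $\|F(u)\|$. The lemma now follows from (4.6). The additive constants are absorbed because $1\ll K(n)/\beta_s$. ∎

**Proposition 4.1.** *There is $C_0=C_0(d,A,B)$ such that $\gamma_t\ge|t|^{-C_0}$ for infinitely many $t\in S$.*

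**Proof.** By (4.1), $8^{|s|}\beta_s\to\infty$ as $|s|\to\infty$. Taking minima over tails, we find infinitely many $t\in S$ such that

$$\beta_s\ge8^{|t|-|s|}\beta_t\qquad\text{for all }s\in S\text{ with }|s|\ge|t|.$$

Take such a $t=s(R,l)$ with $h:=|t|$ large. Put

$$C_2:=(C_1+1)/\alpha,\qquad s:=s(R,h+\lceil C_2\log h\rceil),\qquad\lambda:=h^{C_1+3C_2+1}.$$

Then $2^{|s|-h}\asymp h^{C_2}$ and $\beta_s\gg h^{-3C_2}\beta_t$.

Choose $y\in V_t$ with $\|c(y)\|_{\ell_p}=\lambda$ and $\|y\|=\lambda/\beta_t$. It has at most $(4\lambda)^p$ coefficients of modulus at least $1/4$, and $\|T(y)\|\le2^{p-1}\lambda^p$. Also

$$\|y\|_R\ll2^{gh}\lambda/\beta_t\ll2^{(g+2)h}\lambda .$$

So Lemma 4.1 applies to $y$ at the scale $s$. It gives

$$\frac\lambda{\beta_t}\le\|T(y)\|+\|Q(y)\|\ll\lambda^p+\frac{h^{C_1}(h^{-gC_2}\lambda+h^{3C_2})}{\beta_t}\ll\lambda^p+\frac\lambda{h\beta_t}.$$

For large $h$ this implies $\beta_t\gg\lambda^{1-p}$. It remains to use $\gamma_t\gg\beta_t$. ∎

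**Proof of Theorem 1.1(i).** If the upper limit is less than $\kappa\le1$, then (3.1) holds for some $m_0$. Put $w_s:=|s|^{C_0+1}\gamma_s$. By (3.7), these numbers are finite for large $|s|$. By Proposition 4.1, they are unbounded as $|s|\to\infty$.

On the other hand, Proposition 3.1 gives, for large $|s|$,

$$w_s\le C\kappa(3/\delta)^{C_0+1}\max\{w_t:t\in S,\ \delta|s|/3\le|t|\le\delta|s|\}.$$

If $C\kappa(3/\delta)^{C_0+1}\le1$, induction on $|s|$ shows that the $w_s$ stay bounded. This is a contradiction. The restriction on $\kappa$ depends only on $d,A,B$, and the theorem follows. ∎

**Proof of Corollary 1.1.** Fix a box $[A,B]$, a number $\lambda>0$, and $m_1\ge2$. Let $\mathcal R$ be the set of $R\in[A,B]$ such that

$$e_m(NH_\infty^R,\Psi)\le\lambda m^{-g(R)}(\log m)^a\qquad\text{for all }m\ge m_1 .$$

If $\mathcal R\ne\emptyset$, Theorem 1.1(i) gives $K(n)\ll\lambda n^a$ for infinitely many $n$.

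On $[A,B]$, the vector $R$ is a Lipschitz function of $g(R)$ and $(g(R)/R_j)_j$. So $\mathcal R$ is covered by $O(K(n))$ sets of diameter $O(1/n)$. Therefore its Hausdorff measure satisfies $\mathcal H^a(\mathcal R)\ll\lambda$, uniformly in $m_1$.

The sets $\mathcal R$ increase with $m_1$, and $\mathcal H^a$ is a regular outer measure. Hence their union also has measure $O(\lambda)$. This union contains every $R\in[A,B]$ with the property in the corollary. Let $\lambda\to0$, and cover $(0,\infty)^d$ by countably many boxes. ∎
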